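# Estimating the half-space of the multivariate inverse Gaussian distribution: minimax rates and the cost of affine equivariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the half-space supporting a multivariate inverse Gaussian (MIG) distribution can be estimated from $n$ observations in dimension $d$, when the mean vector and covariance matrix are also unknown. For bounded skewness and a truncated, affine invariant quadratic loss, the minimax risk is found up to constants for all $n$ and $d$. For $n>d$ it is of order $1/(n-d)$, so consistent estimation is possible exactly when $n-d\to\infty$. Among affine equivariant estimators, the order deteriorates to $\min\{1,n/(n-d)^2\}$, and consistency requires $(n-d)/\sqrt d\to\infty$. The equivariant risk is obtained with its exact constant throughout this transition. In particular, the maximum likelihood estimator, which is shown to exist if and only if $n\ge d+3$, is inconsistent over a range of sample sizes in which an explicit estimator based on leverages is uniformly consistent.

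## 1. Introduction

### 1.1. Overview of the literature

The MIG distribution of Minami (2003) describes the place at which a drifted Brownian motion first meets a hyperplane. Its support is a half-space. Belzile, Desgagné, Genest and Ouimet (2022) developed normal approximations for it, along with an exact sampler, maximum likelihood estimators of its location and scale, and a kernel density estimator. All of their estimators take the half-space as given.

In dimension one, freeing the half-line yields the three-parameter inverse Gaussian model. Cheng and Amin (1981) showed that its likelihood stays bounded, in contrast with the lognormal, gamma and Weibull models with unknown origin, and that maximum likelihood has its usual asymptotic properties. Nagatsuka and Balakrishnan (2014) proposed another method, based on statistics invariant to the unknown location. No multivariate counterpart seems to have been studied.

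The normal vector of the half-space is also a direction of skewness, which links the problem to the skewness vector of Móri, Rohatgi and Székely (1993). For Gaussian mixtures in fixed dimension, affine equivariant estimators of such directions are compared by Radojičić, Nordhausen and Virta (2026).

### 1.2. Unknown half-spaces and affine equivariance

The question considered here is how many observations are needed to learn the half-space itself.

Once the half-space is free, the model is closed under invertible affine maps. It is then customary to ask that an estimate transform in the same way as the data. The affine group is not amenable for $d\ge2$, however, so the Hunt–Stein theorem does not guarantee that this restriction is harmless; see Bondar and Milnes (1981).

Several of its costs are known. James and Stein (1961) showed that the best equivariant estimator of a Gaussian covariance matrix is not minimax. Tyler (2010) noted that equivariant location and scatter statistics degenerate when $n\le d+1$. In robust mean estimation, Chen and Cherapanamjeri (2023) found that equivariance costs a factor $\sqrt d$ in Euclidean error, but under the invariant Mahalanobis loss their lower bounds apply to all estimators. In the present problem, the model and the loss are both invariant, and equivariance alone destroys consistency.

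### 1.3. Contributions and motivations

The first contribution is the minimax rate for the half-space, with constants that do not depend on $n$ or $d$.

The second and main contribution is the minimax rate among affine equivariant estimators, with its exact constant when $n/d\to1$. The two risks differ by a factor of order $\sqrt d$ when $n-d$ is of order $\sqrt d$. The lower bound combines the explicit law of the distances to the boundary, given the maximal invariant, with a variant of the van Trees inequality derived from Hardy's inequality.

The third contribution consists of closed-form estimators that attain both rates, together with the exact sample size at which maximum likelihood becomes possible. In high dimension, these estimators read distances to the boundary from leverages. Their analysis uses the leave-one-out method that El Karoui (2009) and Couillet, Pascal and Silverstein (2015) applied to elliptical samples.

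### 1.4. Outline

Section 2 states the minimax results, Section 3 describes the estimators, and Section 4 lists open questions. Upper bounds are proved in Appendix A. Appendix B supplies the lower bounds and completes the proofs of the theorems. Appendix C contains technical lemmas and the analysis of the likelihood.

### 1.5. Notation and basic properties

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, $|A|$ a determinant, and $A^+$ a Moore–Penrose inverse. A bar denotes a sample average. A number $K\ge1$ is fixed throughout. Positive constants $c,C$, and those implied by $\asymp$, depend on $K$ only. Terms $o(1)$ are deterministic and uniform in the parameters $\kappa,\rho\in(0,K]$ introduced below.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-p})$ for every $p$, uniformly in the parameters and indices involved. One writes $A\prec B$, or $A=O_\prec(B)$, if for every $\varepsilon>0$ the absolute value of $A$ is at most $n^\varepsilon B$ w.o.p.

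**Definition 1.1 (MIG distribution with a free half-space).** Let $\xi,b\in\mathbb R^d$, let $\Sigma$ be positive definite, and put $\ell(x)=1+b^\top(x-\xi)$. The MIG density with *boundary function* $\ell$ is given on $\{\ell>0\}$ by
$$
\frac{|\Sigma|^{-1/2}}{(2\pi)^{d/2}\,\ell(x)^{d/2+1}}\exp\left\{-\frac{(x-\xi)^\top\Sigma^{-1}(x-\xi)}{2\ell(x)}\right\}.\tag{1.1}
$$

The law $\mathrm{MIG}(\beta,\xi,\Omega)$ of Belzile et al. (2022) corresponds to $b=\beta/(\beta^\top\xi)$ and $\Sigma=(\beta^\top\xi)\Omega$. The remaining laws with $b\neq0$ are translates of these, and $b=0$ gives the Gaussian laws. Put $\kappa=b^\top\Sigma b$. Then $\ell(X)$ has mean $1$, variance $\kappa$ and skewness $3\sqrt\kappa$.

**Proposition 1.2 (Stochastic representation; Minami, 2003, Theorem 1).** *If $b\ne0$, then $X$ is an invertible affine image of*
$$
Y=(U,\sqrt R\,Z),\qquad U=(R-1)/\sqrt\kappa,
$$
*where $R=\ell(X)$ has density $f(r)=(2\pi\kappa r^3)^{-1/2}e^{-(r-1)^2/(2\kappa r)}$ and $Z\sim\mathcal N_{d-1}(0,I)$ is independent of $R$.*

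The entries of $Y$ are called *standard coordinates*. Together with the constant $1$, they are orthonormal in $L^2$. By Shuster (1968), $U^2/R\sim\chi_1^2$, that is, $R+1/R-2\sim\kappa\chi_1^2$. Hence every moment of $R$, $1/R$ and $U$ is bounded uniformly over $\kappa\le K$. This fact is used without further mention. It implies that every $L^p$ norm of
$$
Rf'(R)/f(R)=-3/2-U(1+1/R)/(2\sqrt\kappa)\tag{1.2}
$$
is $O(\kappa^{-1/2})$.

For a random sample $X_1,\dots,X_n$, write $\mathbf R=(R_1,\dots,R_n)^\top$ and $D=\operatorname{diag}(\mathbf R)$. Let $V_k\subseteq\mathbb R^n$ be the span of the vector $\mathbf 1$ and the first $k$ columns of the $n\times d$ data matrix. Finally, set
$$
V=V_d,\qquad m=n-d-1.
$$
Note that $\mathbf R\in V$, and that $V$ has codimension $m$ almost surely when $m\ge0$.

## 2. Minimax risk for the half-space

An estimator $\hat\ell$ is an affine function on $\mathbb R^d$ computed from the sample, and the estimated half-space is $\{\hat\ell>0\}$. If $\mathsf P$ is the law of one observation, the loss and risk are
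$$
\mathcal L(\hat\ell)=\|\hat\ell-\ell\|_{\mathsf P}^2=\int(\hat\ell-\ell)^2\,\mathrm d\mathsf P,\qquad \mathsf E\min\{K,\mathcal L(\hat\ell)\}.
$$
The constant estimator $\hat\ell\equiv1$ has risk $\kappa$.

This loss controls both the orientation and the position of the boundary. Indeed, $\kappa\sin^2\phi\le\mathcal L(\hat\ell)$, where $\phi$ is the angle between the true and estimated normal vectors in the inner product given by $\Sigma$. Moreover, $\mathsf P(\hat\ell\le0)\le\int(\hat\ell-\ell)^2\ell^{-2}\,\mathrm d\mathsf P\le C\mathcal L(\hat\ell)$.

### 2.1. Arbitrary estimators

Let $\mathcal R_{n,d}(\rho)$ be the minimax risk over all laws (1.1) with $0<\kappa\le\rho$. No other restriction is placed on $\xi$, $\Sigma$ or $b$.

**Theorem 2.1 (Minimax rate).** *For all $n,d\ge1$ and $\rho\in(0,K]$, one has*
$$
\mathcal R_{n,d}(\rho)\asymp\left\{\frac1\rho+(n-d)_+\right\}^{-1}.
$$

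For $n\ge2d$, the $d$ parameters of the hyperplane are thus estimated with total risk $O(1/n)$. The local limit theorem of Belzile et al. (2022) suggests why. For $\xi=0$ and $\Sigma=I$, its leading term is $(\|x\|^2-d-2)\,b^\top x/2$, whose Gaussian variance is $(d+2)\|b\|^2/2$. Each observation therefore carries information of order $d$ about each coordinate of $b$.

### 2.2. Affine equivariant estimators

An estimator is *affine equivariant* if replacing every $X_i$ by $\Theta(X_i)$, with $\Theta$ an invertible affine map, replaces $\hat\ell$ by $\hat\ell\circ\Theta^{-1}$. Let $\mathcal R^{\rm eq}_{n,d}(\rho)$ be the minimax risk among such estimators.

**Theorem 2.2 (Equivariant minimax risk).** *For all $n,d\ge1$ and $\rho\in(0,K]$, one has*
$$
\mathcal R^{\rm eq}_{n,d}(\rho)\asymp\left\{\frac1\rho+\frac{(n-d)_+^2}{2n}\right\}^{-1}.
$$
*Furthermore, if $d\to\infty$ and $n/d\to1$, then the ratio of the two sides tends to $1$, uniformly in $\rho\in(0,K]$.*

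The next statement is an immediate consequence of the two theorems.

**Corollary 2.3 (Consistency thresholds).** *Fix $\rho$. Then $\mathcal R_{n,d}(\rho)\to0$ if and only if $n-d\to\infty$, whereas $\mathcal R^{\rm eq}_{n,d}(\rho)\to0$ if and only if $(n-d)/\sqrt d\to\infty$. If $d\to\infty$ and $(n-d)/\sqrt d\to t\in[0,\infty)$, then*
$$
\mathcal R^{\rm eq}_{n,d}(\rho)\to\frac{\rho}{1+\rho t^2/2}.
$$

**Remark 2.4.** By Proposition 1.2, the risk of an equivariant estimator depends on the law only through $\kappa$. The lower bound of Theorem 2.2 therefore holds at *every* law with $\kappa=\rho$. When $n-d\to\infty$ and $n-d=o(\sqrt d)$, no equivariant estimator asymptotically improves on ignoring the data, although uniformly consistent estimators exist.

## 3. Estimators of the half-space

Each estimator below is set equal to $1$ on the null set of samples for which it is undefined.

### 3.1. Maximum likelihood

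**Proposition 3.1 (Existence threshold).** *Consider the likelihood of (1.1) over all $(\xi,\Sigma,b)$, with $b=0$ allowed. For Lebesgue almost every sample, it is unbounded if $n\le d+1$, it is bounded but has no maximizer if $n=d+2$, and it has a maximizer if $n\ge d+3$.*

If ties are broken lexicographically in the fitted values $\hat\ell(X_i)$, the maximum likelihood estimator is equivariant. For fixed $\kappa>0$, it is therefore inconsistent whenever $n-d=O(\sqrt d)$.

### 3.2. A moment estimator for large samples

Split the sample into two halves of size $\lfloor n/2\rfloor$. Let $\mu$ and $S$ be the mean and covariance matrix of the empirical distribution of the first half, and put $Q(x)=(x-\mu)^\top S^{-1}(x-\mu)$. On the second half, compute the average $\bar Q$ of the $Q(X_i)$ and their ordinary least squares affine fit $\hat\varphi$. Define
$$
\hat\ell_{\rm mom}=\frac{2+d\,\hat\varphi/\bar Q}{d+2}.
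$$
This estimator is equivariant. Its slope is a split-sample version of the skewness vector of Móri et al. (1993).

**Proposition 3.2 (Risk of the moment estimator).** *There is a constant $c_0\in(0,1/4]$ such that the risk of $\hat\ell_{\rm mom}$ is at most $C/n$ whenever $d\le c_0n$ and $\kappa\le K$.*

### 3.3. Leverage estimators for high dimensions

Fix $k\le d$. Let $h_1,\dots,h_n$ be the leverages of the first $k$ coordinates, that is, the diagonal entries of the orthogonal projection onto $V_k$. Put
$$
T_i=\frac{h_i}{1-h_i},\qquad w_i=\frac{T_i}{\bar T},\qquad 
\hat\ell_k=\operatorname*{argmin}_{\varphi\ \rm affine\ on\ \mathbb R^d}\ \sum_{i=1}^n\frac{\{w_i-\varphi(X_i)\}^2}{w_i}.
$$
The estimator $\hat\ell_d$ is equivariant, whereas $\hat\ell_k$ is not when $k<d$. The construction exploits a special feature of the MIG law: the mixing variable $R$, which the leverages measure, is an affine function of the observation.

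**Proposition 3.3 (Leverage odds).** *Let $\kappa\le K$, $k\ge c_0n$ and $q=n-k-1\ge n^{1/4}$. Then, as $n\to\infty$,*
$$
\frac{w_i}{R_i}-1\prec q^{-1/2},\qquad \mathsf E\sum_{i=1}^n\frac{(\bar Rw_i-R_i)^2}{R_i}\le\{2+o(1)\}\frac nq+C.
$$

The bound worsens as $k$ approaches $n$, so it pays to compute the leverages from only some of the coordinates. An equivariant estimator cannot make such a selection.

**Proposition 3.4 (Risk of the leverage estimators).** *Let $\kappa\le\rho\le K$, $d\ge c_0n$ and $n\ge d+3$, with $n$ sufficiently large.*

1. *For $k=\min(d,\lfloor n/2\rfloor)$, the risk of $\hat\ell_k$ is at most $C/m$.*
2. *If $m\ge n^{1/4}$, the risk of $\hat\ell_d$ is at most $Cn/m^2$.*
3. *If in addition $m=o(n)$ and $\rho\ge n^{-2}$, put $\lambda=\rho/(\rho+2n/m^2)$. The risk of $1+\lambda(\hat\ell_d-1)$ is at most $\{1+o(1)\}\{1/\rho+m^2/(2n)\}^{-1}$.*

## 4. Conclusion and outlook

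The half-space of an MIG distribution can be learned as soon as the excess of observations over variables diverges. Under affine equivariance, that excess must outgrow $\sqrt d$.

Three questions remain. First, the exact constant in Theorem 2.1 has not been identified. Second, only a lower bound was obtained for the risk of maximum likelihood, and it is open whether that estimator attains the rate $n/(n-d)^2$. Third, the constants depend on $K$, so the results do not cover skewness that grows with the dimension.

## Appendix A. Proofs of the upper bounds

### A.1. Proof of Proposition 3.2

By equivariance, one may work in standard coordinates. Then $\ell(y)=1+\theta^\top y$ with $\theta=(\sqrt\kappa,0,\dots,0)^\top$. Let $\Psi_1,\Psi_2$ be the empirical second-moment matrices of $(1,Y)$ over the two halves.

Theorem 1.1 of Oliveira (2016) concerns $N$ independent copies of $u\in\mathbb R^p$, where $\mathsf E uu^\top=I$ and $\mathsf E(v^\top u)^4\le h^2$ for all unit vectors $v$. It states that, with probability at least $1-\delta$, the least eigenvalue of their empirical second-moment matrix is at least $1-9h[\{p+2\ln(2/\delta)\}/N]^{1/2}$. Here $h\le C$. For $c_0$ small enough, it follows that $\Psi_1,\Psi_2\succeq I/2$ with probability at least $1-Ce^{-cn}$.

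Let $\mathcal E$ be the event that $\Psi_1\succeq I/2$ and that the average of $\|Y_i\|^2$ over the first half is at most $2d$. Chebyshev's inequality gives $\Pr(\mathcal E^c)\le C/n$. On $\mathcal E$, one has $S\succeq I/2$ and $\operatorname{tr}S+\|\mu\|^2\le2d$. Since $\mathsf E\|\Psi_1-I\|_F^2\le Cd^2/n$ and $\mathsf E\|\mu\|^2\le Cd/n$,
$$
\mathsf E\,1_{\mathcal E}\left(\|S-I\|_F^2+\|\mu\|^2+\|\mu\|^4\right)\le Cd^2/n.\tag{A.1}
$$

Rescaling $Q$ does not change the estimator, so replace $S^{-1}$ by $A=dS^{-1}/\operatorname{tr}S^{-1}$. On $\mathcal E$, one has $d/\operatorname{tr}S^{-1}\le\operatorname{tr}S/d\le2$. Hence $\|A\|\le4$ and $\|A-I\|_F\le2\|S^{-1}-I\|_F\le4\|S-I\|_F$.

The identities $\mathsf EU^3=3\sqrt\kappa$ and $\mathsf E(UR)=\sqrt\kappa$ give $\mathsf E(Y\,Y^\top AY)=d\theta+2A\theta$ for fixed $A$. The projection $\varphi$ of $Q$ onto the affine functions in $L^2(\mathsf P)$ therefore satisfies
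$$
\varphi(y)+2-(d+2)\ell(y)=\mu^\top A\mu+2\{(A-I)\theta-A\mu\}^\top y.\tag{A.2}
$$
By (A.1), the squared $L^2(\mathsf P)$ norm of (A.2) has expectation at most $Cd^2/n$ on $\mathcal E$. Also, $\|\varphi\|_{\mathsf P}\le Cd$ on $\mathcal E$.

Condition on a first half in $\mathcal E$. The residual is $\epsilon=Q(Y)-\varphi(Y)=Y^\top AY-dR-2\theta^\top AY$. Proposition 1.2, with $\operatorname{tr}A=d$ and $\|A\|\le4$, gives $\mathsf E\epsilon^4\le Cd^2$. The centered vector $(1,Y)\epsilon$ thus has mean square norm at most $Cd^2$. On $\{\Psi_2\succeq I/2\}$, the quantity $\|\hat\varphi-\varphi\|_{\mathsf P}$ is at most twice the norm of the average of these vectors over the second half, so its mean square is at most $Cd^2/n$.

Next, $\bar Q$ has conditional mean $d+\mu^\top A\mu$ and conditional variance at most $Cd^2/n$. By (A.1), $\mathsf E1_{\mathcal E}(\bar Q/d-1)^2\le C/n$. In particular, $\bar Q\ge d/2$ with probability at least $1-C/n$. The result now follows from the decomposition
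$$
(d+2)(\hat\ell_{\rm mom}-\ell)=\frac d{\bar Q}(\hat\varphi-\varphi)+\Big(\frac d{\bar Q}-1\Big)\varphi+\{\varphi+2-(d+2)\ell\},
$$
because the discarded events contribute at most $C/n$ to the truncated risk. ∎

### A.2. Proof of Proposition 3.3

The first $k$ coordinates of $X$ are an invertible affine image of the projection of $Y$ onto a $k$-dimensional subspace. That subspace contains $k-1$ orthonormal vectors perpendicular to the first axis. After a rotation of $Z$, these coordinates may therefore be replaced by $(\eta,\sqrt RZ')$, where
$$
Z'=(Z^{(1)},\dots,Z^{(k-1)}),\qquad \eta=\alpha U+\sqrt{1-\alpha^2}\sqrt R\,Z^{(k)}
$$
for some $\alpha\in[0,1]$, with $\eta=U$ if $k=d$. Put
$$
u_i=(1,\eta_i,\sqrt{R_i}Z_i'),\quad A=\Big(\sum_ju_ju_j^\top\Big)^{-1},\quad A_i=\Big(\sum_{j\ne i}u_ju_j^\top\Big)^{-1},\quad\tau=\operatorname{tr}A.
$$
By the Sherman–Morrison formula, $T_i=u_i^\top A_iu_i$ and $Au_i=A_iu_i/(1+T_i)$. Moreover, $A_i-A$ is positive semidefinite of rank one.

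*Step 1: the spectrum of $A_i$.* If $a_0^2+a_1^2=1$, the Cauchy–Schwarz inequality gives
$$
\mathsf E\{(a_0+a_1\eta)^2/R\}\ge1/\mathsf E\{R(a_0+a_1\eta)^2\}\ge c.
$$
All moments being bounded, the $2\times2$ Gram matrix of the rows $(1,\eta_j)/\sqrt{R_j}$, $j\ne i$, dominates $cnI$ w.o.p. Apply Lemma C.1 to the rows $u_j/\sqrt{R_j}$, conditionally on $(R_j,\eta_j)_j$. Since $\max_jR_j^{\pm1}\prec1$, this yields $\|A_i\|\prec n/q^2$.

The same lemma, with $\tau\ge\operatorname{tr}\{(\sum_jR_jZ'_jZ_j'^\top)^{-1}\}$, yields $1/\tau\prec q/n$. Therefore,
$$
\|A_i\|/\tau\prec1/q.\tag{A.3}
$$

*Step 2: quadratic forms.* For $p\in\{1,2\}$, let $B_{i,p}$ be the lower right block of order $k-1$ in $A_i^p$. By interlacing, $\operatorname{tr}B_{i,p}=\operatorname{tr}A^p+O(\|A_i\|^p)$. By (A.3),
$$
\|B_{i,p}\|_F\le\|A_i\|^{p-1/2}(\operatorname{tr}A_i)^{1/2}\prec\tau^pq^{1/2-p}.
$$
The Gaussian vector $Z_i'$ is independent of $(A_i,R_i,\eta_i)$. Consequently,
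$$
u_i^\top A_i^pu_i=R_iZ_i'^\top B_{i,p}Z_i'+O_\prec(\|A_i\|^p),\qquad Z_i'^\top B_{i,p}Z_i'-\operatorname{tr}B_{i,p}\prec\|B_{i,p}\|_F.
$$
Set $\epsilon_i=(Z_i'^\top B_{i,1}Z_i'-\operatorname{tr}B_{i,1})/\operatorname{tr}A_i$ and $\sigma=\operatorname{tr}(A^2)/\tau^2$. Then $\epsilon_i\prec q^{-1/2}$ and
$$
T_i/\tau=R_i(1+\epsilon_i)+O_\prec(q^{-1}),\qquad u_i^\top A_i^2u_i/\tau^2=R_i\{\sigma+O_\prec(q^{-3/2})\}.\tag{A.4}
$$
As $\bar R-1\prec n^{-1/2}$, one obtains $\bar T/\tau-1\prec q^{-1/2}$. The first assertion follows. It implies that $\sum_iw_i^{\pm2}\le Cn$ w.o.p.

*Step 3: a sharp bound on $\sigma$.* Let $\nu=\sum_iT_i/(1+T_i)^2$. Substituting (A.4) into the identity
$$
\tau=\sum_iu_i^\top A^2u_i=\sum_i\frac{u_i^\top A_i^2u_i}{(1+T_i)^2}
$$
gives $1=\{\sigma+O_\prec(q^{-3/2})\}\{1+O_\prec(q^{-1/2})\}\,\nu$.

Now $\sum_i(1+T_i)^{-1}=\sum_i(1-h_i)=q$. Jensen's inequality thus gives $\bar T\ge(k+1)/q$. By the Cauchy–Schwarz inequality, w.o.p.,
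$$
\frac{q^2}\nu\le\sum_i\frac1{T_i}\le q+\frac1{\bar T^2}\sum_i\frac1{w_i^2}\le q+\frac{Cq^2}n.
$$
Hence $\sigma\le\{1+o(1)\}/q+C/n$ w.o.p. By (A.3) and interlacing, the same bound holds w.o.p. for $\operatorname{tr}(A_i^2)/(\operatorname{tr}A_i)^2$. This ratio never exceeds $1$, and it is independent of observation $i$. Therefore,
$$
\mathsf E(R_i\epsilon_i^2)\le2\,\mathsf E\{\operatorname{tr}(A_i^2)/(\operatorname{tr}A_i)^2\}\le\{2+o(1)\}/q+C/n.\tag{A.5}
$$

*Step 4: normalization.* The function $t\mapsto\sum_i(T_i-tR_i)^2/R_i$ is minimized at $t=\bar T/\bar R$. Comparing with $t=\tau$ and using (A.4), one finds that, w.o.p.,
$$
\Big\{\sum_i\frac{(\bar Rw_i-R_i)^2}{R_i}\Big\}^{1/2}\le\{1+o(1)\}\Big(\sum_iR_i\epsilon_i^2\Big)^{1/2}+o\big(\sqrt{n/q}\big).
$$
Since $0<w_i\le n$, each moment of the left-hand side is bounded by a power of $n$. The exceptional event is thus negligible, and (A.5) gives the second assertion. ∎

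### A.3. Proof of Proposition 3.4

Keep the rotation of $Z$ chosen in Section A.2. Use the notation of Lemma C.2, with $j=0$ if $k=d$ and $j=k$ if $k=\lfloor n/2\rfloor<d$. In both cases, $w$ and the vector $\hat r$ of fitted values of $\hat\ell_k$ are $\mathcal F$-measurable. The $\mathcal F$-measurable event
$$
\mathcal E=\Big\{\max_i|w_i/R_i-1|\le n^{-1/10},\ \ |\bar R-1|\le n^{-1/10},\ \ \|(M^\top M)^{-1}\|\le C/n\Big\}\tag{A.6}
$$
holds w.o.p., by Proposition 3.3 and by Lemma C.1 applied as in Step 1 above.

The vector $\bar R\hat r$ is the projection of $\bar Rw$ onto $V$ for the weights $1/w_i$, and $\mathbf R\in V$. Projections are contractions, and on $\mathcal E$ these weights equal $\{1+o(1)\}/R_i$. Proposition 3.3 then shows that $v=D^{-1/2}(\bar R\hat r-\mathbf R)$ satisfies
$$
\mathsf E1_{\mathcal E}\|v\|^2\le\{2+o(1)\}n/q+C.
$$
Write $v=Ma+\mathbf Z_2g$. Then $(a,g)$ is the coefficient vector of $\bar R\hat\ell_k-\ell$ in the orthonormal basis $(1,Y)$. Lemma C.2 gives
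$$
\mathsf E1_{\mathcal E}\|g\|^2\le\frac{\mathsf E1_{\mathcal E}\|v\|^2}{m-1},\qquad 
\mathsf E1_{\mathcal E}\|a\|^2\le\frac Cn\,\mathsf E1_{\mathcal E}\big\{\|v\|^2+(j+2)\|g\|^2\big\}.
$$
Finally,
$$
\hat\ell_k-\ell=(\bar R\hat\ell_k-\ell)/\bar R+(1/\bar R-1)\ell .
$$
On $\mathcal E$, the last term has mean square norm at most $C/n$, because $\operatorname{Var}(\bar R)=\kappa/n$. Part 1 follows because $q\asymp n$ there, and part 2 because $q=m$.

For part 3, put $\Delta=2n/m^2$. On $\mathcal E$, the component of $\hat\ell_d-\ell$ in $\operatorname{span}(1,U)$ has mean square norm at most $C/m=o(\Delta)$. The orthogonal component has mean square norm at most $\{1+o(1)\}\Delta$. The error of the shrunken estimator is $\lambda(\hat\ell_d-\ell)-(1-\lambda)\sqrt\kappa\,U$. Its mean square norm on $\mathcal E$ is therefore at most
$$
\{1+o(1)\}\{\lambda^2\Delta+(1-\lambda)^2\rho\}=\{1+o(1)\}(1/\rho+1/\Delta)^{-1}.
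$$
The remaining contribution $K\Pr(\mathcal E^c)$ is negligible because $\rho\ge n^{-2}$. ∎

## Appendix B. Proofs of the minimax theorems

### B.1. A common reduction

Let $\kappa=\rho$, and write an estimator as $\hat\ell=a_0+a_1R+g^\top\sqrt RZ$. Suppose that $|a_1|\le\Gamma\|g\|$ on an event $\mathcal E$, for some random variable $\Gamma$. On $\mathcal E$,
$$
1\le(|1-a_1|+\Gamma\|g\|)^2\le\{\rho(1-a_1)^2+\|g\|^2\}(1/\rho+\Gamma^2)\le\mathcal L(\hat\ell)(1/\rho+\Gamma^2).
$$
Since $(1/\rho+\Gamma^2)^{-1}\le K$, the Cauchy–Schwarz inequality gives
$$
\mathsf E\min\{K,\mathcal L(\hat\ell)\}\ge\frac{\Pr(\mathcal E)^2}{1/\rho+\mathsf E1_{\mathcal E}\Gamma^2}.\tag{B.1}
$$
Note also that both minimax risks are nonincreasing in $n$, because observations can be ignored.

### B.2. Proof of Theorem 2.1

The upper bound follows from Proposition 3.2, Proposition 3.4(1), and the estimator $\hat\ell\equiv1$. The lower bound uses two submodels.

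*Step 1: known mean and covariance.* Take $\xi=0$ and $\Sigma=I$. Let $b$ range over $[-t,t]^d$, where $dt^2=\min(\rho,1/4)$. If $\hat b$ is the projection of the gradient of $\hat\ell$ onto this cube, then $\min\{K,\mathcal L(\hat\ell)\}\ge\|\hat b-b\|^2$.

The density, extended by zero, is smooth in $b$. Its score is $X(\chi-d-2)/(2R)$, where $\chi=\|X\|^2/R\sim\chi_d^2$. This score is centered, and its mean square norm is $\mathsf E\{\chi(\chi-d-2)^2/(4R)\}\le Cd^2$. The prior $\prod_jt^{-1}\cos^2\{\pi b_j/(2t)\}$ has Fisher information of trace $\pi^2d/t^2\le Cd^2/\rho$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by $d^2$ divided by the sum of the information traces of the sample and the prior. Hence, for all $n$ and $d$,
$$
\mathcal R_{n,d}(\rho)\ge c\,(1/\rho+n)^{-1}.\tag{B.2}
$$
This suffices if $n>2d$ or if $d$ is bounded.

*Step 2: an unknown shear.* Assume $m_0\le n-d\le d$, with $m_0$ a large constant. Put $p=d-1$ and $s=n-p+1$. Take $\kappa=\rho$ and
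$$
X=(R+\gamma^\top X',\,X'),\qquad X'=\sqrt RZ,
$$
with prior $\gamma\sim\mathcal N_p(0,pI)$. If $\hat\ell(x)=a_0+a_1x_1+e^\top x'$, then $g=e+a_1\gamma$. Put $\hat\gamma=-e/a_1$, or $\hat\gamma=0$ when $a_1=0$. Then (B.1) applies with $\Gamma=1/\|\gamma-\hat\gamma\|$.

Draw independent variables $\chi_i\ge0$ with $\chi_i^2\sim\chi_p^2$, and let $G$ have rows $G_i=\chi_iX_i'/\|X_i'\|$. This is a standard Gaussian matrix, independent of $\gamma$ and of $(R_i,\|Z_i\|)_i$. Put $A=(G^\top G)^{-1}$. For $m_0$ large, Lemma C.1 shows that
$$
\mathcal E=\{\operatorname{tr}A\ge p/(2s),\ \ \|A\|\le\operatorname{tr}A/4,\ \ \min_i\chi_i^2\ge p/2\}
$$
has probability at least $1/2$.

The posterior density of $\gamma$ is continuously differentiable, with logarithmic gradient
$$
-\frac\gamma p-\sum_i\psi_iX_i',\qquad\psi_i=\frac{f'(R_i)}{f(R_i)}+\frac{\|Z_i\|^2-p}{2R_i}.
$$
Here $\psi_i$ is the logarithmic derivative of the density of $R_i$ given $X_i'$, so $\mathsf E(\psi_i\mid X_i')=0$. The variables $\psi_i\|X_i'\|$ are thus centered, mutually independent, and independent of $G$. By (1.2), their variance is at most $Cd(d+1/\rho)$. On $\mathcal E$, it follows that
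$$
\mathsf E\Big(\Big\|A\sum_i\psi_iX_i'\Big\|^2\,\Big|\,G\Big)\le Cd(d+1/\rho)\sum_i\frac{\|AG_i\|^2}{\chi_i^2}\le C(d+1/\rho)\operatorname{tr}A.
$$
Apply Lemma C.3 with $\Pi=I$ to $\gamma-\hat\gamma$, given the data and the $\chi_i$. This gives
$$
\mathsf E1_{\mathcal E}\Gamma^2\le C+C(d+1/\rho)\,s/p\le C(n-d+1/\rho).
$$
The lower bound follows from (B.1). The remaining case, $n-d<m_0\le d$, follows by monotonicity in $n$. ∎

### B.3. Proof of Theorem 2.2

The upper bounds follow from Proposition 3.2, parts 2 and 3 of Proposition 3.4, and the estimator $\hat\ell\equiv1$. The last of these is asymptotically exact when $m<n^{1/4}$ or $\rho<n^{-2}$.

For the lower bound, suppose first that $n$ is large and $n^{1/4}\le m\le c_1n$, with $c_1$ a small constant. Take $\kappa=\rho$ and $X=(R,\sqrt RZ)$. Two samples of full affine rank with the same $V$ differ by an invertible affine map. The vector $\hat r$ of fitted values of an equivariant estimator is therefore a function of $V$.

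*Step 1: the law of $\mathbf R$ given $V$.* The linear Blaschke–Petkantschin formula (Schneider and Weil, 2008, Theorem 7.2.1), applied in $\mathbf 1^\perp$, decomposes Lebesgue measure on the columns $x_1,\dots,x_d\in\mathbb R^n$ as a constant multiple of
$$
\operatorname{vol}(\mathbf 1,x_1,\dots,x_d)^m\,\mathrm d_Vx_1\cdots\mathrm d_Vx_d\,\mathrm dV.
$$
Here $\mathrm d_V$ is Lebesgue measure on $V$, and $\mathrm dV$ is the uniform measure on the $(d+1)$-dimensional subspaces containing $\mathbf 1$.

Fix $x_1=r$, let $D_r=\operatorname{diag}(r)$, and let the columns of $B$ be an orthonormal basis of $V$. Give $V$ the inner product $x^\top D_r^{-1}y$, in which the densities of $x_2,\dots,x_d$ are proportional to standard Gaussian ones. This change multiplies volumes in $V$ by $|B^\top D_r^{-1}B|^{1/2}$. In the new inner product, $\mathbf 1$ and $r$ span a parallelogram of squared area $S_+S_--n^2$, where $S_\pm=\sum_ir_i^{\pm1}$. Integrating out $x_2,\dots,x_d$ yields the conditional density
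$$
p_V(r)\propto|B^\top D_r^{-1}B|^{-(n-2)/2}\,(S_+S_--n^2)^{m/2}\prod_if(r_i)\,r_i^{-(d-1)/2}\tag{B.3}
$$
on $V\cap(0,\infty)^n$. Its extension by zero is continuously differentiable on $V$, because $m\ge2$ and $f$ vanishes to infinite order at $0$.

*Step 2: its Fisher information.* Regard the right-hand side of (B.3) as a function on $(0,\infty)^n$, and let $\psi$ be its logarithmic gradient at $\mathbf R$. If $P$ is the orthogonal projection onto $D^{-1/2}V$, then
$$
R_i\psi_i=\frac{R_if'(R_i)}{f(R_i)}+\frac{(n-2)P_{ii}-(d-1)}2+\frac m2\,\frac{R_iS_--S_+/R_i}{S_+S_--n^2}.
$$
Given $\mathbf R$, the space $D^{-1/2}V$ is the sum of $\operatorname{span}(\mathbf R^{-1/2},\mathbf R^{1/2})$ and a uniformly distributed $(d-1)$-dimensional subspace of its orthogonal complement. Hence $P_{ii}=\pi_i+(1-\pi_i)\vartheta_i$, where
$$
\pi_i=\frac{S_+/R_i-2n+S_-R_i}{S_+S_--n^2}\in[0,1],\qquad\vartheta_i\mid\mathbf R\sim\operatorname{Beta}\Big(\frac{d-1}2,\frac m2\Big).
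$$
Substitution gives
$$
R_i\psi_i=\frac{1-\pi_i}2\{(n-2)\vartheta_i-(d-1)\}+e_i,\qquad e_i=\frac{R_if'(R_i)}{f(R_i)}+m\,\frac{R_iS_--n}{S_+S_--n^2}.
$$
Given $\mathbf R$, the first term is centered with variance at most $(d-1)m/(2n)\le m/2$.

To bound $e_i$, note that $R_iS_--n=\sqrt\rho\sum_j(U_i-U_j)/R_j$ and $1/S_+\le S_-/n^2$. Moreover, $S_--n^2/S_+\sim\rho\chi^2_{n-1}$ by Tweedie (1957). Hölder's inequality and (1.2) then bound the $L^8$ norm of $e_i$ by $C/\sqrt\rho$. Therefore $\mathsf E(R_i^3\psi_i^2)\le m/2+C/\rho$.

Let $w$ be the normalized leverage odds for $k=d$, which are functions of $V$. On the event $\mathcal E$ of (A.6), $w_i\le\{1+o(1)\}R_i$. Off that event, use $w_i\le n$ and the bound $C(n+\rho^{-1/2})$ on the $L^4$ norm of $\psi_i$. One obtains
$$
\mathsf E\sum_iw_i^3\psi_i^2\le\{1+o(1)\}\,n\,(m/2+C/\rho).\tag{B.4}
$$

*Step 3: the error in the fitted values.* Put $W=\operatorname{diag}(w)$, $\mathbb V=W^{-1/2}V$ and $z=W^{-1/2}\mathbf R\in\mathbb V$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of $W^{-1/2}\operatorname{span}(\mathbf 1,\hat r)$ within $\mathbb V$, and put $\delta=\|\Pi z\|$.

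Let $\Pi'$ be the orthogonal projection onto $W^{-3/2}V$. The matrix $A=W\Pi'$ maps $\mathbb R^n$ into $\mathbb V$. The coranks of $\Pi$ and $\Pi'$ in $\mathbb R^n$ are at most $m+2$, so $\|I-\Pi'\Pi\|_F\le2\sqrt{m+2}$. The $V$-measurable event $\mathcal G=\{\|W\|_F^2\le Cn\}$ holds w.o.p. Since $\operatorname{tr}W=n$, one has on $\mathcal G$
$$
\operatorname{tr}(A\Pi)-2\|A\|\ge n-\|W\|_F\,(2\sqrt{m+2}+2)\ge n-C\sqrt{nm}\ge n/2,
$$
provided that $c_1$ is small.

The conditional score of $z$ is the projection of $W^{1/2}\psi$ onto $\mathbb V$. Its image under the adjoint of $A|_{\mathbb V}$ has norm at most $\|W^{3/2}\psi\|$. Lemma C.3, applied given $V$, and (B.4) therefore yield
$$
\mathsf E\,1_{\mathcal G}\,\delta^{-2}\le\big\{1+o(1)+C\sqrt{m/n}\big\}\,\frac{m/2+C/\rho}{n}.\tag{B.5}
$$

*Step 4: from fitted values to the loss.* Write $\hat\ell$ as in Section B.1, so that its coefficient on $U$ is $\sqrt\rho\,a_1$. Apply Lemma C.2 with $j=0$ and $v=D^{-1/2}\hat r$. It gives
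$$
\hat r=a_0'\mathbf 1+a_1'\mathbf R+D^{1/2}u,\qquad\|u\|^2=\chi^2\|g\|^2,\qquad a_1'=a_1+\|g\|\zeta_2/\sqrt\rho,
$$
for some $a_0'$, with $u=v-MM^+v$. Applying $\Pi W^{-1/2}$ shows that $|a_1'|\,\delta\le\{1+o(1)\}\|u\|$ on $\mathcal E$. Thus, on $\mathcal E\cap\mathcal G$, one has $|a_1|\le\Gamma\|g\|$ with
$$
\Gamma=\{1+o(1)\}\sqrt{\chi^2}/\delta+|\zeta_2|/\sqrt\rho.
$$
The variable $\chi^2$ has mean $m+1$ and is independent of $(\mathbf R,V)$. Also, $\mathsf E1_{\mathcal E}\zeta_2^2\le C/n$. Combining these facts with (B.5) gives
$$
\frac1\rho+\mathsf E1_{\mathcal E\cap\mathcal G}\Gamma^2\le\big\{1+o(1)+C\sqrt{m/n}\big\}\Big(\frac1\rho+\frac{m^2}{2n}\Big).
$$
By (B.1), both assertions hold in the range considered.

*Step 5: the other sample sizes.* If $d$ is large and $m<n^{1/4}$, increase the sample size to $d+1+\lceil2d^{1/4}\rceil$. Monotonicity and Step 4 give $\mathcal R^{\rm eq}_{n,d}(\rho)\ge\{1-o(1)\}\rho$ as $d\to\infty$. If $d$ is bounded or $m>c_1n$, then $n\le C\{1+(n-d)_+^2/n\}$, and (B.2) suffices. ∎

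## Appendix C. Technical lemmas and derivations

### C.1. Gaussian matrices

**Lemma C.1.** *Let $G$ be an $N\times p$ standard Gaussian matrix with $2\le p\le N$, and put $s=N-p+1$. With probability at least $1-Ce^{-cs}$,*
$$
\|(G^\top G)^{-1}\|\le CN/s^2,\qquad\operatorname{tr}\{(G^\top G)^{-1}\}\ge p/(2s).
$$
*The first bound persists if two columns are replaced by a fixed matrix $M_0$ with $M_0^\top M_0\succeq cNI_2$.*

*Proof.* Proposition A.3 of Halko, Martinsson and Tropp (2011), which rests on work of Chen and Dongarra, gives $\Pr(\|G^+\|\ge te\sqrt N/s)\le t^{-s}$ for $t>0$. This proves the first bound.

The diagonal entries of $(G^\top G)^{-1}$ are reciprocals of $\chi_s^2$ variables. By convexity, the average of these variables has moment generating function at most that of $\chi^2_s$. It is thus at most $2s$ with probability at least $1-e^{-cs}$. The arithmetic–harmonic mean inequality gives the second bound.

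Lastly, write $G=(G_1,G_2)$, where $G_1$ has two columns, and $M_0=O(M_0^\top M_0)^{1/2}$ with $O^\top O=I_2$. The law of the singular values of $(M_0,G_2)$ does not depend on $O$, so one may take $O=G_1(G_1^\top G_1)^{-1/2}$. Then
$$
(M_0,G_2)=G\operatorname{diag}\{(G_1^\top G_1)^{-1/2}(M_0^\top M_0)^{1/2},\,I\}.
$$
The claim follows because $\|G_1\|^2\le4N$ with probability at least $1-e^{-cN}$. ∎

### C.2. Coefficients recovered from fitted values

Let $n\ge d+2$ and $0\le j\le d-1$. Split the Gaussian matrix with rows $Z_1,\dots,Z_n$ into blocks $(\mathbf Z_1,\mathbf Z_2)$, where $\mathbf Z_1$ has $j$ columns. With $\mathbf U=(U_1,\dots,U_n)^\top$, put
$$
M=(D^{-1/2}\mathbf 1,\ D^{-1/2}\mathbf U,\ \mathbf Z_1),\qquad\mathcal F=\sigma(\mathbf R,\mathbf Z_1,V).
$$
The columns of $(M,\mathbf Z_2)$ form a basis of $D^{-1/2}V$.

**Lemma C.2.** *Let $v=Ma+\mathbf Z_2g$ be $\mathcal F$-measurable. Then, possibly on an enlarged probability space,*
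$$
\|v-MM^+v\|^2=\chi^2\|g\|^2,\qquad a=M^+v-\|g\|\,\zeta,
$$
*where $\chi^2\sim\chi^2_{n-d}$ is independent of $\mathcal F$, and $\zeta\sim\mathcal N\{0,(M^\top M)^{-1}\}$ given $\mathcal F$ and $\chi^2$.*

*Proof.* Condition on $(\mathbf R,\mathbf Z_1)$. The matrices $M^+\mathbf Z_2$ and $G=(I-MM^+)\mathbf Z_2$ are independent. In the polar decomposition $G=O(G^\top G)^{1/2}$, the frame $O$ is independent of $G^\top G$, which is Wishart of order $d-1-j$ with $n-j-2$ degrees of freedom.

The space $V$, and hence $v$, is a function of $O$. Put $x=O^\top v$. Then $\|x\|=\|v-MM^+v\|$ and $\|g\|^2=x^\top(G^\top G)^{-1}x$. If $x\ne0$, it follows that $\|x\|^2/\|g\|^2\sim\chi^2_{n-d}$ given $O$. Moreover, $a=M^+v-M^+\mathbf Z_2g$, and $g$ is a function of $G$, which gives the law of $\zeta$. If $x=0$, then $g=0$, and $\chi^2,\zeta$ may be drawn separately. ∎

### C.3. An information inequality of Hardy type

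For $A=\Pi=I$, the next lemma is the classical Hardy inequality applied to $\sqrt p$. The proof is the usual vector field argument.

**Lemma C.3.** *Let $z$ have a continuously differentiable density $p$ on a Euclidean space $\mathbb V$. Let $\Pi$ be an orthogonal projection and $A$ a linear map of $\mathbb V$, with $t=\operatorname{tr}(A\Pi)-2\|A\|>0$. Then*
$$
\mathsf E\|\Pi z\|^{-2}\le t^{-2}\,\mathsf E\|A^\top\nabla\ln p(z)\|^2.
$$

*Proof.* Assume that the right-hand side is finite. For $\varepsilon>0$, put $N_\varepsilon=\|\Pi z\|^2+\varepsilon$ and $F=A\Pi z/N_\varepsilon$. Both $F$ and $\operatorname{div}F$ are bounded, and $\operatorname{div}F\ge t/N_\varepsilon$. Since $pF$ and its divergence are integrable, integration by parts gives
$$
t\,\mathsf EN_\varepsilon^{-1}\le-\mathsf E\langle F,\nabla\ln p\rangle\le(\mathsf EN_\varepsilon^{-1})^{1/2}\,(\mathsf E\|A^\top\nabla\ln p\|^2)^{1/2}.
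$$
Rearrange and let $\varepsilon\downarrow0$. ∎

### C.4. Proof of Proposition 3.1

If $n\le d$, the Gaussian likelihood is already unbounded. Assume $n\ge d+1$, and that every $d+1$ observations are affinely independent.

Fix a half-space containing the sample, or the whole space. Describe it by an affine function $\ell_0$ with $\ell_0(\bar X)=1$, and put $r_i=\ell_0(X_i)$. Then $\ell=\ell_0/t$ with $t=\ell_0(\xi)>0$. Maximizing over $\Sigma$ leaves a constant multiple of
$$
(|S_\xi|/t^2)^{-n/2}\prod_ir_i^{-(d+2)/2},\qquad S_\xi=\frac1n\sum_i\frac{(X_i-\xi)(X_i-\xi)^\top}{r_i}.
$$
Let $u_i=(1,X_i)$ and $G_r=n^{-1}\sum_iu_iu_i^\top/r_i$. The linear map sending $(1,x)$ to $(\ell_0(x),x-\xi)$ has determinant $t$. Hence
$$
t^2|G_r|=|S_\xi-(\bar X-\xi)(\bar X-\xi)^\top|\le|S_\xi|,
$$
with equality at $\xi=\bar X$. This is the estimator found by Belzile et al. (2022) for a known half-space. It remains to minimize
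$$
\Phi(r)=|G_r|^n\prod_ir_i^{d+2}
$$
over the bounded, relatively open polytope $\{r\in V:\bar r=1,\ r_i>0\text{ for all }i\}$.

By the Cauchy–Binet formula, $|G_r|=\sum_Jc_J\prod_{i\in J}r_i^{-1}$, where $J$ runs over the subsets of size $d+1$ and every $c_J$ is positive. On the closed polytope, at most $d$ coordinates vanish at once. By compactness, the order statistic $r_{(d+1)}$ is bounded away from zero. Thus $\Phi(r)$ lies between two positive, data-dependent multiples of
$$
(r_{(1)}\cdots r_{(d)})^{\,d+2-n}.
$$
At the boundary, $\Phi$ tends to $0$ if $n=d+1$ and to $\infty$ if $n\ge d+3$. This settles those two cases.

If $n=d+2$, then $\Phi$ is bounded away from zero. Let $\omega$ span $V^\perp$. The coefficient $c_J$ for the subset omitting $i$ is proportional to $\omega_i^2$, so $\Phi^{1/n}$ is proportional to $\sum_i\omega_i^2r_i$. This linear function attains its infimum on the open polytope only if it is constant there, that is, if $(\omega_i^2)_i\in\operatorname{span}(\mathbf 1,\omega)$. The $n\ge3$ entries of $\omega$ would then take at most two values, which happens only on a null set of samples. ∎
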